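# Minimax Limits of Unit-level Novelty Detection for Hierarchical Data

Claude

*Autonomous unpublished manuscript*

## Abstract

In grouped data, a unit is judged against the other units of its group, which may be outliers themselves. Recent conformal guarantees for the unit-level false discovery rate (FDR) handle this through an unverifiable condition on the score. We determine when such a condition can be dropped. There are $m$ test groups of fixed size $K$, and the FDR must be controlled for all distributions with at most $r<K/2$ conditionally IID outliers per group. Power is measured when a fraction $\pi$ of the groups contain up to $s\le r$ outliers, and the analyst holds a rule that labels any $h$ units of a group with error probability $\delta$. Let $\Delta=\delta+1/m$. The smallest $\pi$ at which high power can be guaranteed has order $\Delta$ if $h\le K-r$, given at least $m$ reference groups, and order $\Delta^{1/(s+1)}$ if $K-r<h<K$. If $h=K$, even a small constant $\pi$ is not enough. The lower bounds hold for every procedure and any number of reference groups. The middle rate is attained without reference data, and it is lost if outliers may depend on the inlier values.

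**Keywords:** novelty detection, hierarchical structure, false discovery rate, minimax lower bound.

## 1 Introduction

Many inspection problems ask which members of a small group differ from the rest. A battery cell, for example, may have an ordinary voltage curve and still be abnormal for its module. Comparison within the module reveals such a cell, but it also allows defective cells to make a healthy neighbour look defective. This effect is known as swamping (Davies & Gather, 1993). Clean reference groups never display it, so ordinary conformal calibration (Bates et al., 2023) does not account for it.

Kim & Cho (2026) study this problem with hierarchical conformal e-values, building on Lee & Ren (2025). Their unit-level theorem needs a condition, their (8), that compares the observed scores of a group with those of an unobserved outlier-free version. Khazem (2026) uses a related null-dominance condition for images and notes that nominal data cannot verify it. One would like to remove these conditions and turn any accurate score into a powerful distribution-free procedure. The lower bounds we know of leave this possibility open. They concern a shortage of reference data (Mary & Roquain, 2022) or defects whose scores resemble nominal ones (Khazem, 2026).

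We show that the answer depends on the number $h$ of units that the score needs from a group of size $K$. The table gives the order of the smallest outlier frequency at which high power can be guaranteed. The notation is that of the abstract, and $n$ is the number of reference groups.

| Units needed | Conditionally IID outliers | Outliers may depend on inlier values |
|---|---|---|
| $h\le K-r$, with $n\ge m$ | $\Delta$ | $\Delta$ |
| $K-r<h<K$ | $\Delta^{1/(s+1)}$ | at least a constant |
| $h=K$ | at least a constant | at least a constant |

For illustration, take modules of $K=11$ cells, a guarantee covering $r=5$ defective cells, lone defects, and a nearly perfect score. A score that needs six cells can be used once a large constant number of modules are affected. One that needs seven to ten cells requires about $\sqrt m$ affected modules. One that needs all eleven can be useless even when a constant fraction is affected.

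We make two contributions. The first is a lower bound for all procedures, proved inside the model of Kim & Cho. It shows that no level of accuracy of a full-group score can replace their condition. The second is a matching procedure, which checks whether the verdicts on subgroups of each test group agree. Under an additional restriction on $K-r$, we extend it to scores that detect an outlier without locating it.

Several ideas are borrowed. The agreement check is modelled on direct product testing (Dinur & Steurer, 2014), and the lower bound uses the limited independence of random polynomials (Joffe, 1974). Kim & Barber (2023) study the related problem of testing the stability of a learning algorithm. The gap between the two columns of the table contrasts with two known equivalences. Independence gains little over exchangeability in prediction (Vovk, 2026), and subsampling neutralizes adaptive contamination (Blanc & Valiant, 2024). Neither result covers many contaminated groups of fixed size.

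Section 2 states the lower bounds and the procedures. Section 3 treats group-level scores, and Section 4 discusses limitations. All proofs are in Appendix A.

## 2 Unit-level novelty detection without a score condition

We write $[n]=\{1,\dots,n\}$ and $a\vee b=\max\{a,b\}$. Throughout, $1\le s\le r<K/2$ are fixed integers, $\gamma=1/(s+1)$, and $\alpha\in(0,1)$ is the target level. The sample space $\mathcal X$ is an infinite standard Borel space, such as $\mathbb R$.

### 2.1 Problem setup

There are $n$ reference groups $Z_1,\dots,Z_n$ and $m$ test groups $Z_{n+1},\dots,Z_{n+m}$, each in $\mathcal X^K$. Every group independently draws a pair of distributions $(P_0,P_1)$ from a common law $\Pi$. The two members of the pair may be dependent, as in the simulations of Kim & Cho.

Test group $i$ has an outlier set $O_i\subseteq[K]$, and reference groups have none. Given the pair, units are independent, with inliers drawn from $P_0$ and outliers from $P_1$. Let $\mathcal H_1=\{(i,j):j\in O_i\}$, and let $\mathcal H_0$ be its complement in $[m]\times[K]$. For a possibly randomized rejection set $\mathcal R$, define

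$$
\mathrm{FDP}=\frac{|\mathcal R\cap\mathcal H_0|}{|\mathcal R|\vee1},\qquad 
\mathrm{FDR}=\mathbb E[\mathrm{FDP}],\qquad 
\mathrm{Power}=\mathbb E\left[\frac{|\mathcal R\cap\mathcal H_1|}{|\mathcal H_1|\vee1}\right].
$$

We allow $P_1=P_0$. Counting the affected units as inliers would only increase the FDR.

**Definition 2.1.** *A procedure is* valid *if $\mathrm{FDR}\le\alpha$ for every $\Pi$ and all fixed outlier sets of size at most $r$. It is* strongly valid *if this also holds when the outlier values of each group are any randomized function of its $P_0$, its outlier set and its inlier values, independently across groups.*

An argument that only compares a group with its outlier-free version ignores how the outliers were generated. Strong validity is the guarantee that corresponds to such arguments.

Power is evaluated under an *alternative with frequency* $\pi\in(0,1/2]$. This consists of a law $\Pi$ and IID outlier sets that are independent of the pairs, have a permutation-invariant law, and satisfy $|O_i|\le s$ and $\mathbb P(O_i\neq\emptyset)=\pi$. Thus $r$ is the contamination that the guarantee must cover, and $s$ bounds the contamination actually present.

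### 2.2 Labellers

**Definition 2.2.** *A* labeller of order $h$ *is a permutation-equivariant measurable map $d$ that takes $h$ units and flags a subset of them. For $H\subseteq[K]$ with $|H|=h$, let $d_H(z)\subseteq H$ be its output on those units of $z$. Its* error *under an alternative is $\mathbb P\{d_H(Z_{n+1})\ne O_1\cap H\}$, which does not depend on $H$.*

The labeller is fixed in advance, for instance by training on separate data. Thresholding the distance from a trimmed group mean, as Kim & Cho do, gives a labeller of order $K$. For an error bound $\delta\in(0,1]$, we put $\Delta=\delta+1/m$.

### 2.3 Lower bounds

Our main result applies to all procedures, including those designed with knowledge of the alternative.

**Theorem 2.1.** *For each $\eta\in(0,1)$ there is $c=c(K,\eta)>0$ with the following property. Let $m\ge1$, $h\in[K]$, $\delta\in(0,1]$ and $\pi\in(0,1/2]$ satisfy one of these conditions:*

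- *(a) $\pi\le c\Delta$;*
- *(b) $h>K-r$ and $\pi\le c\Delta^{1/(s+1)}$;*
- *(c) $h=K$ and $\pi\le c$.*

*Then some alternative with frequency $\pi$ has a labeller of order $h$ with error at most $\delta$, and yet, for every $n$, every valid procedure has power at most $2\alpha+\eta$ under it. For strongly valid procedures, the conclusion also holds if*

- *(d) $h>K-r$ and $\pi\le c$.*

In parts (b)–(d), the outliers need not be hard to recognize. With $\delta=m^{-2}$, the labeller classifies all $mK$ test units correctly with probability $1-O(1/m)$.

The obstacle is a second explanation of the same data. In it, each inlier looks anomalous with a small probability $\varepsilon$, but only in the company of $r$ normal-looking outliers. The reference distribution is exactly the same under both explanations. The second one betrays itself only through groups with more than $s$ anomalous-looking units. These have frequency of order $\varepsilon^{s+1}$, which gives the exponent in (b).

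### 2.4 Procedures that attain the bounds

We use the following fact about the eBH procedure.

**Lemma 2.1** (Wang & Ramdas, 2022; Ignatiadis et al., 2024). *Let $e_{i,j}\ge0$ satisfy $\sum_{(i,j)\in\mathcal H_0}\mathbb E[e_{i,j}]\le mK$. Rejecting the $k^*$ largest values, where $k^*=\max\{k:e_{(k)}\ge mK/(\alpha k)\}$ and $e_{(1)}\ge e_{(2)}\ge\cdots$, gives $\mathrm{FDR}\le\alpha$.*

Call $z\in\mathcal X^K$ *coherent* if some $D\subseteq[K]$ with $|D|\le s$ satisfies $d_H(z)=D\cap H$ for every $h$-subset $H$. This set is unique, and we denote it by $D(z)$. For incoherent $z$, put $D(z)=\emptyset$.

The next lemma bounds swamping, which is unobservable, by incoherence, which is observable.

**Lemma 2.2.** *Let $h<K$. Consider a test group from Section 2.1 with conditionally IID outliers and a fixed set of at least $s+1$ inliers. If it is incoherent with probability $\rho$, then the expected number of inliers in $D$ is at most $K\{(s+1)K\rho\}^{\gamma}$.*

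Let $A$ count the incoherent test groups, and let $B$ count the reference groups with $1\in d_{[h]}(Z_i)$. We consider two estimates of the number of false flags:

$$
U_{\rm ref}=\frac{mK(1+B)}{n+1},\qquad 
U_{\rm agr}=mK\left\{\frac{2(s+1)K(1+A)}{m}\right\}^{\gamma}. \tag{1}
$$

> **Algorithm 1** Unit-level detection by subgroup agreement
>
> **Input:** Data, labeller $d$, integer $s$, level $\alpha$, a choice of $U$ from (1).
>
> 1. Form the candidate set $\mathcal C=\{(i,j):j\in D(Z_{n+i})\}$.
> 2. Set $e_{i,j}=mK\,I\{(i,j)\in\mathcal C\}/U$.
> 3. Apply eBH.
>
> **Output:** $\mathcal R=\mathcal C$ if $|\mathcal C|\ge U/\alpha$, and $\mathcal R=\emptyset$ otherwise.

**Theorem 2.2.** *For every labeller of order $h$, Algorithm 1 is (i) strongly valid with $U_{\rm ref}$ if $h\le K-r$, and (ii) valid with $U_{\rm agr}$ if $h<K$.*

**Theorem 2.3.** *For each $\eta\in(0,1)$ there is $C=C(K,\alpha,\eta)$ with the following property. Under any alternative with frequency $\pi$ for which the labeller has error at most $\delta$, Algorithm 1 has power at least $1-\eta$*

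- *(i) with $U_{\rm ref}$, if $n\ge m$ and $\pi\ge C\Delta$;*
- *(ii) with $U_{\rm agr}$, if $\pi\ge C\Delta^{1/(s+1)}$.*

The algorithm does not use $\Pi$, $\pi$ or $\delta$. For $\alpha<1/2$, Theorems 2.1–2.3 establish the table in Section 1. Strong validity requires a score that can spare $r$ units. When outliers are frequent enough, validity requires it to spare exactly one, whatever the value of $r<K/2$.

## 3 Localization from a group-level score

A labeller must identify the outliers. We now ask only that it notice them.

A *detector of order $h$* is a symmetric measurable map $f:\mathcal X^h\to\{0,1\}$. Its error is the probability that its value on $h$ fixed units of a test group differs from the indicator that they include an outlier.

For $h=K-s$, call $z$ coherent if some $D$ with $|D|\le s$ satisfies $f(z_H)=I(H\cap D\ne\emptyset)$ for all $h$-subsets $H$. This set is again unique, since its complement is the union of the sets $H$ with $f(z_H)=0$. Define $D(z)$ and $A$ as before, and let $B$ count the reference groups whose first $h$ units have $f=1$.

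**Theorem 3.1.** *Suppose $K-r\ge2s+2$. There is an integer $M=M(K)$ such that, for every detector of order $K-s$, Algorithm 1 is valid with*

$$
U=2mK\left\{\frac{2M^K(1+A)}{m}\right\}^{\gamma}+\frac{2^{K+1}mK(1+B)}{n+1}. \tag{2}
$$

*If the detector has error at most $\delta$, $n\ge m$, and $\pi\ge C(K,\alpha,\eta)\Delta^{1/(s+1)}$, then the power is at least $1-\eta$.*

A labeller $d$ gives the detector $I(d\ne\emptyset)$, with no larger error. By Theorem 2.1(b), the rate is therefore optimal whenever $s<r$. For lone outliers, Theorem 2.1(c) shows that the order $K-1$ cannot be raised to $K$.

## 4 Discussion

The score condition of Kim & Cho cannot be removed in general without losing power. If the score can spare one unit, an observable agreement check can take its place, at a cost that is optimal up to constants. For $h>K-r$, this repair must use the conditional independence of outliers and inliers.

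The results have several limitations. The lower bounds are worst-case statements on finite alphabets that grow with $m$ and $1/\delta$, so a particular parametric model may allow more. The constants are not optimized. The agreement check needs far more groups than the 96 test modules of the battery application, and the Ramsey-type constant $M$ makes Theorem 3.1 a statement about rates only. We do not know whether its condition $K-r\ge2s+2$ is necessary. Finally, the cost of learning the labeller enters only through $\delta$.

## A Proofs

### A.1 Proof of Theorem 2.1

For part (a), take $c\le\eta/2$. Let $P_1=P_0$, use lone outliers, and let the labeller flag nothing. If $\delta\ge1/m$, its error is at most $\pi\le\delta$. The data have the same law as with no outliers, so validity gives $\mathrm{Power}\le\mathbb P(\mathcal R\ne\emptyset)\le\alpha$. If $\delta<1/m$, instead take $P_0$ and $P_1$ to be two fixed distinct point masses, which admit a perfect labeller. Then $\mathrm{Power}\le\mathbb P(\mathcal H_1\neq\emptyset)\le m\pi\le\eta$.

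For parts (b)–(d), we construct an alternative and a decoy model that generates nearly the same data.

**Notation.** For finite signed measures, $\mu_1\cdots\mu_K$ denotes their product measure averaged over all orders of the factors. This product is commutative and multilinear. A group with $i$ uniformly placed outliers has law $\mathbb E[P_0^{K-i}P_1^i]$. We write $\|\cdot\|$ for the total variation norm.

A *balanced form* is a polynomial $\varphi(\mu,\nu)=\sum_{i=0}^Kv_i\mu^{K-i}\nu^i$ with $\sum_iv_i=0$. Its size is $|\varphi|=\sum_i|v_i|$. Put $\ell_t=(1-t)\mu+t\nu$. A *draw from the segment* $[\mu,\nu]$ is $\ell_T$, where $T$ is uniform on the grid $\{j/(K+1):j\in[K]\}$.

**Lemma A.1.** *There is $C_0=C_0(K)\ge1$ such that, for every $\omega>0$ and balanced $\varphi$ with $C_0|\varphi|\le\omega$, some $T'\in[0,1]$ coupled with $T$ satisfies*

$$
\omega\,\mathbb E[\ell_T^{K-r}\ell_{T'}^{\,r}-\ell_T^K]=\varphi .
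$$

*Proof.* The forms $\psi_{t,u}=\ell_t^{K-r}\ell_u^r-\ell_t^K$, with $t$ in the grid and $u\in[0,1]$, are balanced. We claim that they generate all balanced forms as a convex cone.

Otherwise, some nonzero linear functional $\Lambda$ on the balanced forms is nonnegative on every $\psi_{t,u}$. Since $\psi_{t,t}=0$ and $t$ is interior, differentiating at $u=t$ gives $\Lambda\{(\nu-\mu)\ell_t^{K-1}\}=0$. By the Vandermonde determinant, the $K$ forms $\ell_t^{K-1}$ span all forms of degree $K-1$. Every balanced form is divisible by $\nu-\mu$. Hence $\Lambda=0$, a contradiction.

Fix representations of the finitely many forms $\pm(\mu^{K-i}\nu^i-\mu^K)$. They yield $\varphi=\sum_j\omega_j\psi_{t_j,u_j}$ with $\omega_j\ge0$ and $\sum_j\omega_j\le C_0|\varphi|/K$, for a suitable $C_0$. Given $T=t_j$, set $T'=u_j$ with probability $K\omega_j/\omega$. With the remaining probability, set $T'=T$. ∎

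**Step 1: Parameters.** Put

$$
\lambda=\eta/6,\quad \kappa=\lambda/(16C_0),\quad \delta'=\lambda\delta,\quad \kappa'=(1-\delta')\kappa,\quad w=1-3\lambda.
$$

In case (c), replace $r$ by $s$, which only enlarges the class of valid procedures. Let $k=K-r$, so that $k>r$. Put $g=h-1\ge k$ in cases (b) and (d), and $g=k-1\geq 1$ in case (c).

Let $N\sim\mathrm{Bin}(k,\varepsilon)$, $\beta_i=\mathbb P(N=i)$ and $\tau=\mathbb P(N>s)$. For small $c$, we have $\pi/\kappa\le1/(2K)$. At $\varepsilon=\pi/\kappa$, we then have $\beta_1\ge k\varepsilon/2\ge\pi/\kappa$. By continuity, we can choose $\varepsilon\in(0,\pi/\kappa]$ with

$$
\kappa\sum_{i=1}^s\beta_i=\pi,\qquad \tau\le(K\pi/\kappa)^{s+1}. \tag{3}
$$

**Step 2: The alphabet.** For a large prime $q$, embed $(\{0,1\}\times\mathbb F_q^2)\cup\{*\}$ in $\mathcal X$. The first coordinate of a point is its *type*. Points are *aligned* if their last two coordinates lie on the graph of a single polynomial of degree less than $g$.

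Let $a$ and $b$ be uniform on the points of type 0 and type 1, respectively. We also write $*$ for the point mass at $*$. Draw a uniform polynomial $\theta$ of degree less than $g$, independently for each group. Let $\bar a$ be uniform on the type-0 points of its graph. In cases (b) and (d), let $\bar b$ be uniform on the type-1 points of its graph. In case (c), let $\bar b=b$.

The values of $\theta$ at $g$ distinct arguments are independent and uniform. Among $K$ uniform arguments, a repeat has probability at most $K^2/q$. This gives two facts, where $o(1)$ refers to $q\to\infty$.

- **(G1)** If at most $g$ factors of a monomial in $a,b,\bar a,\bar b$ depend on $\theta$, its expectation differs by $o(1)$ in norm from the monomial with the bars removed.
- **(G2)** Any $g+1$ or more independent draws from $a$ or $b$ are aligned with probability $o(1)$.

**Step 3: The alternative.** Let $\ell=(1-\varepsilon)\bar a+\varepsilon\bar b$, and draw a base pair as follows.

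| Component | Probability | $P$ | $P^\dagger$ |
|---|---|---|---|
| I | $w$ | $a$ | $b$ |
| II | $\lambda$ | $\ell$ | $*$ |
| III | $\lambda$ | draw from $[a,\bar a]$ | $*$ |
| IV | $\lambda$ | draw from $[\bar a,\bar b]$ | $*$ |

With probability $1-\delta'$, set $(P_0,P_1)=(P,P^\dagger)$. Otherwise, assign the group to a fifth component V, and let $P_0=P_1$ be a draw from $[P,P^\dagger]$. A test group has $i$ uniformly placed outliers with probability $\kappa\beta_i$ for $i\in[s]$, and none otherwise. By (3), the frequency is $\pi$.

If its input contains $*$, the labeller flags exactly the copies of $*$. Otherwise it flags the type-1 points, with one exception. It flags nothing if all $h$ points are aligned, in cases (b) and (d), or if the type-0 points are aligned, in case (c).

The labeller is always correct on components II–IV. On component I, the alignment test involves at least $g+1$ points, so (G2) applies. The error is thus at most $\delta'+o(1)$, which is below $\delta$ for large $q$.

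A reference group has law $F=\mathbb E[P_0^K]$, and a test group has law

$$
Q=F+\kappa'\sum_{i=1}^s\beta_i(wR_i+R_i^*), \tag{4}
$$

where

$$
R_i=a^{K-i}b^i-a^K,\qquad R_i^*=\mathbb E\big[(P^{K-i}{*}^i-P^K)\,I(P^\dagger=*)\big].
$$

**Step 4: The decoy.** Keep the law of $P_0$, so the reference law remains $F$. Give every test group a uniform outlier set of size $r$. Start from $P_1=P_0$, for which the test law is $F$. We change $P_1$ on disjoint portions of the components, selected by independent coins.

*Move 1.* On a fraction $\kappa$ of each of II–IV, set $P_1=(1-t)P_0+t*$. Here $t=(\varepsilon/V)I(V>\varepsilon)$, and $V$ is the $(r+1)$-th smallest of $k$ independent uniform variables on $(0,1)$. Given $V$, the $r$ smaller variables are distributed as an IID uniform sample on $(0,V)$. The group therefore contains exactly $i$ stars with probability $\beta_i$, for $i\in[r]$. This move adds $\kappa'\sum_{i=1}^r\beta_iR_i^*$ to the test law.

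*Move 2.* Each of II–IV has unused mass at least $\lambda/4$. On a portion of II of mass $\kappa'w$, set $P_1=a$. This adds $\kappa'w\,\mathbb E[\ell^ka^r-\ell^K]$. Expand $\ell^k=\sum_i\beta_i\bar a^{k-i}\bar b^i$ and apply (G1) to the terms with $i\ge1$. We obtain

$$
\mathbb E[\ell^ka^r-\ell^K]=\sum_{i=1}^k\beta_iR_i+\mathbb E[\varphi_1]+\mathbb E[\varphi_2]+o(1), \tag{5}
$$

where

$$
\varphi_1=\beta_0\bar a^ka^r+(1-\beta_0)a^K-\bar a^K,\qquad \varphi_2=\bar a^K-\ell^K.
$$

These are balanced forms in $(a,\bar a)$ and $(\bar a,\bar b)$, respectively, of size at most 2.

*Move 3.* Apply Lemma A.1 to the unused parts of III and IV, conditionally on $\theta$, to add $-\kappa'w\,\mathbb E[\varphi_1+\varphi_2]$. Since $4C_0\kappa=\lambda/4$, this is possible for any two such forms of size at most 4.

By (4) and (5), the resulting test law $Q'$ satisfies

$$
Q'-Q=\kappa'\left(w\sum_{i=s+1}^k\beta_iR_i+\sum_{i=s+1}^r\beta_iR_i^*\right)+o(1). \tag{6}
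$$

**Step 5: The remainder.** We arrange in each case that

$$
\|Q'-Q\|\le\lambda/m+o(1). \tag{7}
$$

*Case (b).* By (3), a small enough $c$ gives $\tau\le(\lambda/C_0)(\delta\vee m^{-1})$. The main term of (6) equals $\mathbb E[\varphi(P,P^\dagger)]$, where $\varphi$ is a balanced form that depends on the component of the base pair and has size at most $2\kappa\tau\le\tau$. If $\delta\le1/m$, then (7) already holds. Otherwise $C_0|\varphi|\le\delta'$. We then cancel the main term by applying Lemma A.1 to component V, conditionally on the base pair.

*Case (c).* The second sum in (6) is empty because $r=s$. For $i>s$, we have $K-i\le g$, so (G1) gives

$$
R_i=\mathbb E[\bar a^K-a^K]+\mathbb E[\bar a^{K-i}\bar b^i-\bar a^K]+o(1).
$$

Add these two forms, with weights $\beta_i$ for $i>s$, to $\varphi_1$ and $\varphi_2$. The sizes remain at most 4, so Move 3 also cancels the main term of (6).

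*Case (d).* Here the outliers may depend on the inliers. In Move 1, redraw all outliers from $P_0$ whenever there are more than $s$ stars. In Move 2, draw the outliers from $a$ if between 1 and $s$ inliers have type 1, and from $P_0$ otherwise. Move 1 now adds only the terms with $i\le s$. Move 2 adds

$$
\kappa'w\sum_{i=1}^s\beta_i\mathbb E[\bar a^{k-i}\bar b^i(a^r-\ell^r)]
=\kappa'w\left(\sum_{i=1}^s\beta_iR_i+\mathbb E[\varphi_1+\varphi_2]\right)+o(1),
$$

where now

$$
\varphi_1=\sum_{i=1}^s\beta_i(a^K-\bar a^K),\qquad \varphi_2=\sum_{i=1}^s\beta_i(\bar a^K-\bar a^{k-i}\bar b^i\ell^r).
$$

Move 3 cancels both forms, and (7) follows.

**Step 6: Comparison.** In cases (b) and (c), the decoy has a single law for $(P_0,P_1)$, independent of the outlier sets. Conditioning on those sets shows that a valid procedure has FDR at most $\alpha$ under both the alternative and the decoy. In case (d), the same holds for a strongly valid procedure.

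Under the alternative, *mark* the test groups of component I that contain an outlier. Under the decoy, mark the groups treated by Move 2 that have between 1 and $s$ type-1 inliers. In both models, the marked part of the test law is $\kappa'w\sum_{i=1}^s\beta_ia^{K-i}b^i+o(1)$. By (7), for large $q$ the joint laws of all data and marks differ by at most $2\lambda$ in norm. The choice of $q$ does not depend on $n$.

Let $S$ count the rejected type-1 units in marked groups. Under the decoy, they are all inliers. Hence, under the alternative,

$$
\mathbb E\left[\frac{S}{|\mathcal R|\vee1}\right]\le\alpha+2\lambda.
$$

Under the alternative, $S$ counts the rejected outliers of component I. When $S>0$,

$$
\frac{S}{|\mathcal H_1|}\le\frac{S}{|\mathcal R\cap\mathcal H_1|}\le\frac{S}{|\mathcal R|}+\mathrm{FDP}.
$$

The outlier sets are independent of the components, so the expected share of outliers outside component I is at most $3\lambda+\delta'\le4\lambda$. Therefore $\mathrm{Power}\le2\alpha+6\lambda=2\alpha+\eta$. ∎

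### A.2 Proof of Lemma 2.2

Suppose two coherent groups differ only in coordinate $l$. Since $h<K$, each $j\ne l$ lies in an $h$-subset that avoids $l$. The two sets $D$ therefore agree outside $l$.

Condition on $P_0$ and the outlier values, and let $\rho'$ be the conditional probability of incoherence. The inliers, say units $1,\dots,k$, are IID. By equivariance, each belongs to $D$ with the same probability $p$.

Take independent copies $Y^1,\dots,Y^{s+1}$ of the inlier vector. Define $Y^0$ by $Y^0_j=Y^j_j$ for $j\le s+1$, with fresh draws in the other coordinates. Pass from $Y^j$ to $Y^0$ by replacing the coordinates other than $j$ one at a time. These paths contain at most $(s+1)k$ vectors, each with law $P_0^{\otimes k}$. Complete every vector with the fixed outliers.

Suppose $j\in D(Y^j)$ for all $j\le s+1$. If every vector on the paths were coherent, then $D(Y^0)$ would contain $[s+1]$, contradicting $|D|\le s$. A union bound gives $p^{s+1}\le(s+1)k\rho'$. Take the power $\gamma$, multiply by $k$, and apply Jensen's inequality. ∎

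### A.3 Proof of Theorem 2.2

We verify the condition of Lemma 2.1. Let $V_i$ count the inliers in $D(Z_{n+i})$.

(i) Put $p_0=\mathbb P\{1\in d_{[h]}(Z)\}$, where $Z$ is a clean group. Each inlier $j$ lies in a fixed $h$-subset $H$ of inliers, and $j\in D$ implies $j\in d_H$. Thus $\mathbb E[V_i]\le Kp_0$, however the outlier values are generated. The count $B\sim\mathrm{Bin}(n,p_0)$ is independent of the test data and satisfies $(n+1)p_0\,\mathbb E[(1+B)^{-1}]\le1$. The condition follows.

(ii) Every group has at least $K-r\ge s+1$ inliers. Let $\rho_i$ be the probability that test group $i$ is incoherent, and let $\mu=\sum_i\rho_i$. If $\mu=0$, Lemma 2.2 gives $V_i=0$ almost surely, so assume $\mu>0$.

Let $A_{-i}$ count the incoherent test groups other than $i$, and put $\mu_i=\mu-\rho_i$. By independence,

$$
\mathbb E\frac1{1+A_{-i}}=\int_0^1\mathbb E[u^{A_{-i}}]\,du\le\int_0^1e^{-\mu_i(1-u)}du\le\frac{2}{1+\mu_i}\le\frac2\mu .
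$$

If $V_i>0$, then $A=A_{-i}$, and $A_{-i}$ is independent of $V_i$. Lemma 2.2 and two applications of Jensen's inequality give

$$
\sum_{(i,j)\in\mathcal H_0}\mathbb E[e_{i,j}]
=\sum_i\mathbb E[V_i]\;\mathbb E\left[\left\{\frac{2(s+1)K(1+A_{-i})}{m}\right\}^{-\gamma}\right]
\le K\sum_i\left(\frac{m\rho_i}{\mu}\right)^{\gamma}\le mK.
$$

This proves (ii). ∎

### A.4 Proof of Theorem 2.3

Let $W$ count the test groups in which some $h$-subset is mislabelled. Then $\mathbb E[1+W]\le2^Km\Delta$. Every other test group is coherent with $D=O_i$, so $A\le W$. Moreover $p_0\le2\delta$, because a test group is clean with probability at least $1/2$.

Put $\Gamma=\Delta$ in case (i) and $\Gamma=\Delta^\gamma$ in case (ii). For $C\ge1$, the assumption $\pi\ge C\Gamma$ implies $1/m\le\Delta\le\Gamma$. By (1) and Jensen's inequality, $\mathbb E[W+U/\alpha]\le C'm\Gamma$ for some $C'=C'(K,\alpha)$.

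Let $N_1\sim\mathrm{Bin}(m,\pi)$ count the contaminated groups. By the inequalities of Markov and Chebyshev, the events

$$
W+U/\alpha\le\frac{\eta m\pi}{4s},\qquad N_1\ge\frac{m\pi}2
$$

both hold except with probability $4sC'/(\eta C)+4/C$. This is at most $\eta/2$ for large $C$.

On these events $|\mathcal C|\ge N_1-W\ge U/\alpha$, so every candidate is rejected. At most $sW\le(\eta/2)|\mathcal H_1|$ outliers are missed. The power is therefore at least $1-\eta$. ∎

### A.5 Proof of Theorem 3.1

The main step is combinatorial. Let $k+t=K$, with $k\ge2s+2$ and $t\ge s+1$. Take disjoint sets $\mathcal U$ and $\mathcal V$, called pools, and declare some $(K-s)$-subsets of their union to be *good*.

A set is *admissible* if it has $k$ points in $\mathcal U$ and $t$ in $\mathcal V$. An admissible set $T$ is *coherent* if its good subsets are exactly the $(K-s)$-subsets of some *core* $I(T)\subseteq T$ of size at least $K-s$. It *drops* the points outside its core, and it is *clean* if it drops none.

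**Lemma A.2.** *There is $M=M(K)\ge K^2$ such that, if $|\mathcal U|=|\mathcal V|=M$ and all admissible sets are coherent, there are no $s+1$ disjoint admissible sets that each drop a point of $\mathcal U$.*

*Proof.* Suppose $T_1,\dots,T_{s+1}$ are such sets. Call the points of their union $E$ *special*.

We use the product Ramsey theorem (Graham et al., 1990). Fix $i$, $j$, a number of colours and a target size. If two sets are large enough, every colouring of pairs consisting of an $i$-subset of the first and a $j$-subset of the second is constant on some two subsets of the target size.

Apply this to $\mathcal U\setminus E$ and $\mathcal V\setminus E$, successively for all $i+j\le K-s$. Colour each pair by the list of subsets of $E$ that complete it to a good set. We obtain $K$ *generic* points in each pool such that the goodness of a set of special and generic points depends only on its special points and its two generic counts. Discard all other points. Two rules follow.

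- **(R1)** In an admissible set, the generic points of one pool are all kept or all dropped, by symmetry. If there are more than $s$ of them, they are all kept.
- **(R2)** If $J\subseteq T$ has at least $K-s$ points and lies in the core of some admissible set, then $J\subseteq I(T)$. Indeed, $J$ is a union of good sets.

For $Y\subseteq E$, write $T(Y)$ for a completion of $Y$ to an admissible set by generic points, when one exists. By (R1), $T(\emptyset)$ is clean. Call $y\in E$ *foreign* if $T(\{y\})$ is not clean.

*Step 1: An admissible set with no foreign point is clean.* We use induction on the number of special points. The cases of zero and one are immediate. If $y$ and $y'$ are distinct special points of $T$, replacing either by a generic point gives a clean set. By (R2), the core of $T$ contains both $T\setminus\{y\}$ and $T\setminus\{y'\}$.

*Step 2: An admissible set with at most $s$ foreign points drops exactly those points.* Its other points are kept, by Step 1 and (R2). Suppose a foreign point $y$ is kept too. Then $y$ and $K-s-1$ non-foreign points form a good set. Replacing the other foreign points by generic ones therefore gives a clean set whose only foreign point is $y$.

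Now replace its remaining special points other than $y$, one at a time. After a generic point $v$ is inserted, the new set $T'$ has $T'\setminus\{v\}$ in its core by (R2). It also has $T'\setminus\{y\}$ in its core, by Step 1 and (R2). Thus it stays clean. We arrive at a clean $T(\{y\})$, a contradiction.

*Step 3: Sets with exactly $s+1$ foreign points.* A good subset $H$ of an admissible set cannot contain between 1 and $s$ foreign points. Otherwise, replacing the foreign points outside $H$ by generic ones would contradict Step 2.

Let the foreign points of an admissible $T$ form a set $Y$ of size $s+1$. Every good subset of $T$ meets $Y$, and so contains $Y$. Hence the core has exactly $K-s$ points, and $T$ drops exactly $s$ points, none of them foreign.

For any $s+1$ foreign points $Y$, the completion $T(Y)$ exists. It has at least $k-s-1>s$ generic points in $\mathcal U$, and these are kept. By (R1), it drops precisely its generic points in $\mathcal V$. Therefore

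$$
|Y\cap\mathcal V|=t-s\ge1\quad\text{for every set }Y\text{ of }s+1\text{ foreign points}. \tag{8}
$$

*Step 4: All foreign points lie in $\mathcal V$, and $t=2s+1$.* By (8), $\mathcal U$ has at most $s$ foreign points. By Step 2, each $T_i$ contains either a foreign point of $\mathcal U$ or at least $s+1$ foreign points. Since the $T_i$ are disjoint, one of them has $s+1$ foreign points in $\mathcal V$.

Now (8) gives $t=2s+1$. It also excludes a foreign point in $\mathcal U$, which could be combined with $s$ foreign points of $\mathcal V$. Thus every $T_i$ has at least $s+1$ foreign points, and there are at least $(s+1)^2>t$ in total.

*Step 5: The contradiction.* Let $Y$ consist of $s+1$ foreign points, and let $L\subseteq\mathcal U$ have $k$ points, at most one of them special. We claim that $L\cup Y$ is good. If $L$ is generic, this set is the core of $T(Y)$.

Otherwise, let $u$ be the special point of $L$, and complete $L\cup Y$ to $T$ with $s$ generic points of $\mathcal V$. By Step 3 and (R1), $T$ drops either those $s$ points or only $u$. In the second case, (R2) puts $T\setminus\{u\}$ in the core of a completion $T(Y)$, contrary to Step 3. This proves the claim.

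It follows that $L\cup Y'$ is clean for every set $Y'$ of $t$ foreign points. The induction of Step 1, applied to the special points of $L$, extends this to every $k$-subset $L$ of $\mathcal U$.

Finally, take $L=T_1\cap\mathcal U$, let $Y$ consist of $s+1$ foreign points of $T_1$, and extend $Y$ to such a set $Y'$. Then $L\cup Y$ is a good subset of $T_1$. So $T_1$ drops no point of $\mathcal U$, a contradiction. ∎

*Proof of Theorem 3.1.* Consider test group $i$, with $t\le r$ outliers and $k=K-t\ge2s+2$ inliers. Define $V_i$ and $\rho_i$ as in Appendix A.3.

Suppose first that $t>s$. Condition on $(P_0,P_1)$, and draw pools of $M$ independent observations from each distribution, distinguishing observations by their indices. Call a subset good if $f=0$ on it.

Each admissible set has the conditional law of the test group. Let $\rho'$ be the probability that it is incoherent, and $p$ the probability that it is coherent and drops an inlier. Any $s+1$ fixed disjoint admissible sets are independent. Lemma A.2 and a union bound therefore give $p^{s+1}\le M^K\rho'$. By Jensen's inequality,

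$$
\mathbb E[V_i]\le K(M^K\rho_i)^\gamma .
$$

Bound $U$ below by the first term of (2). The calculation in Appendix A.3(ii) shows that these groups contribute at most $mK/2$ to $\sum_{(i,j)\in\mathcal H_0}\mathbb E[e_{i,j}]$.

Suppose next that $t\le s$. The group then has at least $K-s$ inliers. None belongs to $D$ unless $f=1$ on some $(K-s)$-subset of inliers. Hence $\mathbb E[V_i]\le K2^Kp_0$, where $p_0$ is now the probability that $f=1$ on $K-s$ units of a clean group. Bound $U$ below by the second term of (2). The calculation in Appendix A.3(i) shows that these groups also contribute at most $mK/2$.

Lemma 2.1 now gives validity. For power, the argument of Appendix A.4 applies with $\Gamma=\Delta^\gamma$, since both terms of (2) have expectation $O(m\Delta^\gamma)$ when $n\ge m$ and $\Delta\le1$. ∎
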